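\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wL}{\omega^L}
\newcommand{\wh}{\widehat{\omega}}
\newcommand{\Ph}{\widehat{\Psi}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of the Finite-Sample Bounds for\\
Inverse Reinforcement Learning from a Gradient-based Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who watches an agent improve by policy gradient can estimate the
agent's reward weights by least squares. Ramponi, Drappo and Restelli bounded
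the error of this estimate using results on regression with corrupted
covariates and on products of random matrices. We give a short, self-contained
proof that uses neither. The error is controlled by the residual at the true
weights, and this residual is a centred average of independent vectors. The
resulting bound is explicit, and it improves both the dependence on the
dimensions and the failure probability. We then apply the same argument to
their second theorem, in which the policies are recovered by behavioral
cloning, and remove its assumption that the gradient estimates are bounded.
\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL)~\cite{ng} asks for a reward function that
explains observed behavior. In the variant introduced by Jacq et
al.~\cite{jacq}, the observed agent is still learning, and the evidence is the
way in which her policy changes. Ramponi, Drappo and Restelli~\cite{rdr} studied
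a learner who follows the gradient of her expected return. For linear rewards,
her updates are linear in the reward weights $\wL$. Their algorithm, LOGEL,
computes an estimate $\wh$ by regressing the updates on estimated Jacobians.

Their main theorem~\cite[Section~4.2]{rdr} concerns $m$ learning steps, $n$
trajectories per step, $d$ policy parameters and $q$ reward features. Let $\Ph$
be the stacked matrix of estimated Jacobians. Given a bound $M$ on the Jacobians
and $\lmin(\Ph^\top\Ph)\ge\lambda>0$, the theorem states that, with high
probability,
\begin{equation}\label{eq:source}
 \norm{\wL-\wh}\le O\left(\frac{M}{\lambda}\sqrt{\frac{dq\log(2/\delta)}{2n}}
 \left(\sqrt{\frac{\log dq}{m}}+\sqrt{dq}\right)\right).
\end{equation}
The original proof starts from the normal equations, through a lemma of Chen
and Caramanis~\cite{chen}. This produces the products $\Psi^\top E$ and
$E^\top E$, where $\Psi$ stacks the true Jacobians and $E=\Ph-\Psi$. The
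products are controlled by a matrix concentration lemma taken
from~\cite{mcwilliams}, and a separate use of Hoeffding's inequality bounds the
sub-Gaussian parameter of $E$.

In this paper we avoid forming these products. Least squares is an orthogonal
projection, so
\[
 \sqrt{\lambda}\,\norm{\wL-\wh}\le\norm{E\wL},
\]
and $E\wL$ is a centred average of $n$ independent bounded vectors. One
application of the vector Hoeffding inequality then gives~\eqref{eq:source}. We
prove that inequality as well, so the argument rests on no quoted theorem.

The statement in~\cite{rdr} leaves implicit the meaning of the bound $M$ and the
scaling of $\Ph$. Some choices make~\eqref{eq:source} false
(Remark~\ref{rem:example}). We prove it under the conventions used in the
original proof, and also for the unscaled concatenation with a bound in
spectral norm.

Sections~\ref{sec:prelim} and~\ref{sec:setting} fix the setting.
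Section~\ref{sec:known} contains the main theorem, and Section~\ref{sec:traj}
treats the case in which the policy parameters are unknown. All proofs are in
Appendix~\ref{app}. The proof of the main theorem consists of
Lemmas~\ref{lem:ls} and~\ref{lem:conc} and the first paragraph of
Appendix~\ref{app:known}.

\section{Preliminaries}\label{sec:prelim}

We work in a \textbf{Markov Decision Process} with discount factor
$\gamma\in[0,1)$ and differentiable policies $\pi_\theta$, $\theta\in\R^d$. A
trajectory $\tau$ consists of $T$ state-action pairs $(s_h,a_h)$, $0\le h<T$.
The reward is $\omega^\top\phi(s,a)$, with known features $\phi(s,a)\in\R^q$.
The \textbf{feature expectations} are
$\psi(\theta)=\E_{\pi_\theta}\sum_{h}\gamma^h\phi(s_h,a_h)$. The expected return
therefore has gradient $\nabla_\theta\psi(\theta)\,\omega$, where
$\nabla_\theta\psi(\theta)\in\R^{d\times q}$ is the Jacobian.

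As in~\cite{rdr}, the Jacobian is estimated without bias: each trajectory gives
a matrix $X(\tau;\theta)$ with
$\E_{\tau\sim\pi_\theta}X(\tau;\theta)=\nabla_\theta\psi(\theta)$. The usual
\textbf{estimators} are
\begin{equation}\label{eq:estimator}
 X(\tau;\theta)=\sum_{h=0}^{T-1}\nabla_\theta\log\pi_\theta(a_h|s_h)\,
 \Phi_h(\tau)^\top ,
\end{equation}
where $\Phi_h(\tau)$ is the sum of $\gamma^k\phi(s_k,a_k)$ over all $k$ for
REINFORCE~\cite{williams}, and over $k\ge h$ for G(PO)MDP~\cite{baxter}.
Section~\ref{sec:known} uses only unbiasedness.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm
of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and
$\smin(A)=\min_{\norm{x}=1}\norm{Ax}$.

\section{Inverse Reinforcement Learning from observed updates}\label{sec:setting}

There are two agents.
\begin{itemize}
 \item The \emph{learner} starts from a fixed $\theta_1$ and takes $m$ gradient
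 steps with learning rates $\alpha_t>0$:
 \[
  \Delta_t:=\theta_{t+1}-\theta_t=G_t\wL,\qquad
  G_t:=\alpha_t\nabla_\theta\psi(\theta_t).
 \]
 \item The \emph{observer} receives trajectories $\tau^t_1,\dots,\tau^t_n$ from
 each policy $\pi_{\theta_t}$, all independent, and has to estimate $\wL$.
\end{itemize}
We absorb the learning rates in the estimates too, and put
$X_{t,i}=\alpha_tX(\tau^t_i;\theta_t)$, so that $\E X_{t,i}=G_t$. The analysis
in~\cite{rdr} corresponds to $\alpha_t=1$.

\section{Learning from gradient steps with known policies}\label{sec:known}

In this section the observer knows the parameters $\theta_t$ and the rates
$\alpha_t$, but not the Jacobians.

\subsection{Estimated gradient}

Fix a scale $\rho>0$ and stack the $m$ steps:
\[
 \Psi=\rho\begin{bmatrix}G_1\\ \vdots\\ G_m\end{bmatrix},\qquad
 X_i=\rho\begin{bmatrix}X_{1,i}\\ \vdots\\ X_{m,i}\end{bmatrix},\qquad
 \Delta=\rho\begin{bmatrix}\Delta_1\\ \vdots\\ \Delta_m\end{bmatrix},\qquad
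 \Ph=\frac1n\sum_{i=1}^nX_i .
\]
Then $\Delta=\Psi\wL$, and the $X_i$ are independent with mean $\Psi$. The
estimator of~\cite{rdr} is
\[
 \wh=\operatorname*{arg\,min}_{\omega\in\R^q}\big\|\Delta-\Ph\omega\big\|,
\]
which does not depend on $\rho$. The hypothesis that the Jacobians are bounded
by $M$ can be read in two ways.
\begin{itemize}
 \item[(a)] $\rho=1$ and $\norm{X_i}\le M$. The matrix is the plain
 concatenation, and the bound applies to it as a whole.
 \item[(b)] $\rho=m^{-1/2}$ and every entry of every $X_{t,i}$ lies in
 $[-M,M]$. The matrix $\Ph^\top\Ph$ is an average over the steps.
\end{itemize}
The proof in~\cite{rdr} follows (b): it applies Hoeffding's inequality to the
entries of the estimates, and takes the normalization by $m$
from~\cite{mcwilliams}. One statement covers both readings.

\begin{theorem}\label{thm:main}
Assume that $\norm{X_i}\le B$ almost surely, and let $\delta\in(0,1)$. With
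probability at least $1-\delta$, for every $\lambda$ such that
$0<\lambda\le\lmin(\Ph^\top\Ph)$,
\begin{equation}\label{eq:main}
 \norm{\wL-\wh}\;\le\;B\norm{\wL}\sqrt{\frac{8\log(2/\delta)}{n\lambda}}
 \;\le\;\frac{B^2\norm{\wL}}{\lambda}\sqrt{\frac{8\log(2/\delta)}{n}} .
\end{equation}
In particular, under \textup{(a)} or \textup{(b)},
inequality~\eqref{eq:source} holds with probability at least $1-\delta$, with
implied constant $4M\norm{\wL}$.
\end{theorem}

The theorem holds for all $n,m,d,q$. Under (b), its first inequality scales as
$\sqrt{dq/\lambda}$ where~\eqref{eq:source} has $dq/\lambda$. Its failure
probability is $\delta$, in place of $\delta+c_1(dq)^{-c_2}$ in~\cite{rdr}. If
the hypotheses are placed on the matrices without the rates $\alpha_t$, then
$B/\sqrt\lambda$, and hence each bound in~\eqref{eq:main}, is multiplied by at
most $\max_t\alpha_t/\min_t\alpha_t$.

The term $\sqrt{\log(dq)/m}$ in~\eqref{eq:source} never exceeds $\sqrt{dq}$, so
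the theorem loses nothing by omitting it. Nevertheless, our concentration lemma
also quantifies the benefit of observing more steps.

\begin{proposition}\label{prop:split}
Assume \textup{(b)}, and put $\Gamma=\max_t\norm{G_t}$ and
$\varepsilon=M\sqrt{8dq\log(2/\delta)/n}$. With probability at least
$1-2\delta$, for every $\lambda$ such that $0<\lambda\le\lmin(\Ph^\top\Ph)$,
\[
 \norm{\wL-\wh}\le\frac{\norm{\wL}}{\lambda}
 \left(\frac{\Gamma\varepsilon}{\sqrt m}+\varepsilon^2\right).
\]
\end{proposition}

Thus the part of the bound that persists as $m\to\infty$ is of order $1/n$.

\subsection{Role of the hypotheses}

\begin{remark}\label{rem:constant}
The constant in~\eqref{eq:source} cannot be absolute. Take $m=1$, and multiply
$\phi$ by $v>0$ and $\wL$ by $w>0$. The trajectories of $\pi_{\theta_1}$ keep
their law. The error is multiplied by $w$, and the expression inside the $O$ by
$1/v$. The constant must therefore scale by $vw$, as $M\norm{\wL}$ does. In the
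same way, the last display of the proof in~\cite{rdr} contains the factors
$\norm{\wL}$ and $\norm{\Psi}$, which the $O$ absorbs.
\end{remark}

\begin{remark}\label{rem:example}
Two other readings of the hypotheses make~\eqref{eq:source} false. Take one
state, $T=q=1$, $\phi\equiv v>0$, $\wL=1$, $\alpha_t=1$ and $\theta_1=0$. Let the
action $a\in\{0,1\}^d$ have independent coordinates, with
$\Prob(a_j=1)=1/(1+e^{-\theta_j})$. Then $\Psi=0$ and $\Delta=0$, while each
entry of the estimate~\eqref{eq:estimator} is $\pm v/2$. For odd $n$ and
$\rho=1$, we always have $\Ph^\top\Ph\ge\lambda:=mv^2/(4n^2)$. Hence $\wh=0$ and
the error equals $1$.

With $v=M=1$ and $m\to\infty$, the right side of~\eqref{eq:source} tends to $0$.
So an entrywise bound requires the normalization in (b). With $m=M=1$ and
$v\to\infty$, it again tends to $0$. So $M$ must bound the estimates, as it does
in the proof of~\cite{rdr}. Bounding only the true $\Psi$, as in the printed
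statement, is not enough.
\end{remark}

\section{Learning from trajectories alone}\label{sec:traj}

The second theorem of~\cite[Section~5.3]{rdr} concerns one step, with
$\alpha_1=1$ and unknown $\theta_1,\theta_2$. The policies are linear and
Gaussian: $a=\theta^\top\varphi(s)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is
independent of the past. The features satisfy $\norm{\varphi(s)}\le M_S$ and
$\norm{\phi(s,a)}\le M_R$. The Jacobian $G=G_1$ has full column rank, as is
needed for $\wL$ to be identifiable.

\subsection{Cloning the policies}

For $j=1,2$, let $S_j\in\R^{nT\times d}$ be the matrix of state features of the
$n$ trajectories of $\pi_{\theta_j}$. Let $\widehat\theta_j$ be the
maximum-likelihood estimate of $\theta_j$, which is the least-squares fit of the
actions on $S_j$. With $X$ as in~\eqref{eq:estimator}, the observer computes
\[
 \widehat\Delta=\widehat\theta_2-\widehat\theta_1,\qquad
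 \widehat G=\frac1n\sum_{i=1}^nX(\tau_i^1;\widehat\theta_1),\qquad
 \wh=\operatorname*{arg\,min}_{\omega\in\R^q}
 \big\|\widehat\Delta-\widehat G\omega\big\| .
\]

\subsection{Theoretical analysis}

We take two conventions from the appendix of~\cite{rdr}. The eigenvalue bound
$\eta$ refers to $S_j^\top S_j/n$, as in the fixed-design theorem quoted there.
Moreover,
\[
 c:=1-\big\|\widehat G-G\big\|/\smin(G)
\]
is assumed positive, which is the hypothesis of the perturbation lemma used
there. For $\delta\in(0,1)$ and $\eta>0$, put
\[
 K=\frac{TM_S^2M_R}{(1-\gamma)\sigma^2},\qquad
 \beta=\sigma\sqrt{\frac{8dT\log(4/\delta)}{n\eta}} .
\]

\begin{theorem}\label{thm:traj}
With probability at least $1-\delta$ the following holds. If
$\lmin(S_j^\top S_j)\ge n\eta$ for $j=1,2$, then $c\ge1-2K\beta/\smin(G)$, and
whenever $c>0$,
\[
 \norm{\wL-\wh}\le\frac{2\beta\,\big(1+K\norm{\wL}\big)}{c\,\smin(G)}
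 =O\left(\frac{1+M_S^2M_R}{\smin(G)}\sqrt{\frac{\log(2/\delta)}{n\eta}}\right).
\]
\end{theorem}

The $O$ depends on $d,T,\gamma,\sigma,\norm{\wL}$ and $c$, all of which are also
absorbed in~\cite{rdr}. The first conclusion gives $c\ge1/2$ as soon as $n$ is
large enough that $4K\beta\le\smin(G)$.

The bound in~\cite{rdr} has $M+M_S^2M_R$ in the numerator, where $M$ is an
assumed uniform bound on the Jacobian estimates. We do not need this
assumption, which is restrictive because Gaussian scores are unbounded. For
$M\ge1$ our bound directly implies theirs. The summand $1$ accounts for the error
in $\widehat\Delta$. That term also occurs in the original proof, whose last
line absorbs it in the $O$; doing the same gives their form for $M<1$.

\section{Related Works}\label{sec:related}

The closest work is~\cite{rdr}. The estimator and both theorems are due to its
authors, and we know of no other proof of these theorems. Their second proof
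combines Wedin's perturbation theory~\cite{wedin} with a fixed-design
bound~\cite{rigollet}. We keep its division into cloning error and sampling
error, and its Lipschitz estimate for the Gaussian score, but replace both
quoted results by Lemma~\ref{lem:ls}. Other works on learning from a learner
consider soft policy improvement~\cite{jacq}, bandit
algorithms~\cite{guo,petriconi} and no-regret agents~\cite{sadek}.

Least squares with a noisy design is analyzed in~\cite{chen,mcwilliams,hirshberg}.
The decomposition used for Proposition~\ref{prop:split} is the one
of~\cite{mcwilliams,rdr}. Our tools are classical. Lemma~\ref{lem:ls}, and its
combination with a $\chi^2$ bound, is the textbook treatment of linear
regression~\cite{rigollet}. Lemma~\ref{lem:conc} is a version of Hoeffding's
inequality in Hilbert space. Its proof combines standard symmetrization with the
hyperbolic cosine of the norm, a device we take from Pinelis~\cite{pinelis}.
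Our contribution is to show that these tools suffice.

Along a trajectory the states depend on earlier action noise, so a fixed-design
bound does not apply directly to behavioral cloning. Self-normalized
inequalities~\cite{abbasi} handle this dependence at the price of a logarithmic
factor, and~\cite{tu} gives sharp rates for regression from many trajectories.
For our purpose it is enough to condition on one time step at a time
(Lemma~\ref{lem:bc}).

\section{Conclusions}

Both finite-sample guarantees for LOGEL follow from bounding the least-squares
residual at the true weights. This removes the need for matrix concentration and
perturbation theory, and gives explicit constants. Like the original theorems,
ours assume known learning rates. They do not cover the alternating procedure
that LOGEL uses to estimate the rates.

\appendix
\section{Proofs and derivations}\label{app}

\subsection{Preliminaries}

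Let $P_A$ denote the orthogonal projection onto the column space of $A$.

\begin{lemma}\label{lem:ls}
If $\widehat x$ minimizes $\norm{y-Ax}$, then for every $x$,
\[
 \smin(A)\norm{\widehat x-x}\le\norm{P_A(y-Ax)}\le\norm{y-Ax}.
\]
\end{lemma}
\begin{proof}
Since $A\widehat x=P_Ay$, we have $A(\widehat x-x)=P_A(y-Ax)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_n$ be independent random vectors in a Euclidean space, with
$\E\cosh(u\norm{Y_i})\le e^{u^2b^2/2}$ for all $u>0$. This holds in particular if
$\norm{Y_i}\le b$. Then, with probability at least $1-\delta$,
\[
 \Big\|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big\|
 \le b\sqrt{\frac{8\log(2/\delta)}{n}} .
\]
\end{lemma}
\begin{proof}
We may assume $b>0$. Put $F(x)=\cosh(u\norm{x})$, a convex function of $x$. The
function $z\mapsto\cosh(u\sqrt z)$ is also convex on $[0,\infty)$, because its
power series has nonnegative coefficients. The two numbers $\norm{x\pm y}^2$ lie
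between the two numbers $(\norm{x}\pm\norm{y})^2$ and have the same sum. Hence
\begin{equation}\label{eq:twopoint}
 F(x+y)+F(x-y)\le\cosh(u\norm{x}+u\norm{y})+\cosh(u\norm{x}-u\norm{y})
 =2F(x)F(y).
\end{equation}
Let $(Y_i')$ be an independent copy of $(Y_i)$, and put $W_i=Y_i-Y_i'$. Then
\[
 \E F\Big(\sum_i(Y_i-\E Y_i)\Big)\le\E F\Big(\sum_iW_i\Big)
 \le\prod_i\E F(W_i)\le\prod_i\E F(2Y_i)\le e^{2nu^2b^2}.
\]
The first and third inequalities use the convexity of $F$. The second
applies~\eqref{eq:twopoint} to the independent symmetric vectors $W_i$, one at a
time. By Markov's inequality and $\cosh z\ge e^z/2$, the norm of the centred
average exceeds $r$ with probability at most $2e^{2nu^2b^2-unr}$. For
$u=r/(4b^2)$ this is $2e^{-nr^2/(8b^2)}$, which equals $\delta$ at the stated
radius.
\end{proof}

\subsection{Proofs of Section~\ref{sec:known}}\label{app:known}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
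The vectors $Y_i=X_i\wL$ are independent, with mean $\Psi\wL=\Delta$ and norm at
most $B\norm{\wL}$. By Lemmas~\ref{lem:ls} and~\ref{lem:conc}, with probability
at least $1-\delta$,
\[
 \sqrt\lambda\,\norm{\wh-\wL}\le\big\|\Delta-\Ph\wL\big\|
 =\Big\|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big\|
 \le B\norm{\wL}\sqrt{\frac{8\log(2/\delta)}{n}} .
\]
This is the first inequality in~\eqref{eq:main}. The second follows from
$\sqrt\lambda\le\|\Ph\|\le B$. Under (a) we have $\norm{X_i}\le M$, and under (b)
we have $\norm{X_i}\le\norm{X_i}_F\le M\sqrt{dq}$. In both cases we may take
$B=M\sqrt{dq}$, and the last expression in~\eqref{eq:main} becomes
\[
 4M\norm{\wL}\cdot\frac{M}{\lambda}\sqrt{\frac{dq\log(2/\delta)}{2n}}\,\sqrt{dq}.
\]
This gives~\eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
With $E=\Ph-\Psi$, the normal equations read
\[
 \Ph^\top\Ph\,(\wL-\wh)=\Psi^\top E\wL+E^\top E\wL .
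\]
The first term on the right is the centred average of the $mn$ independent
vectors $G_t^\top X_{t,i}\wL$, each of norm at most
$\Gamma M\sqrt{dq}\norm{\wL}$. By Lemma~\ref{lem:conc}, its norm is at most
$\Gamma\varepsilon\norm{\wL}/\sqrt m$ with probability at least $1-\delta$. The
same lemma, applied to the $X_i$ in Frobenius norm, gives
$\norm{E}\le\varepsilon$ with probability at least $1-\delta$. The norm of the
left side is at least $\lambda\norm{\wL-\wh}$, and the claim follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:traj}}

Put $L=\log(4/\delta)$.

\begin{lemma}\label{lem:bc}
Fix $j\in\{1,2\}$. With probability at least $1-\delta/4$, the condition
$\lmin(S_j^\top S_j)\ge n\eta$ implies $\|\widehat\theta_j-\theta_j\|\le\beta$.
\end{lemma}
\begin{proof}
The vector of observed actions is $S_j\theta_j+\xi$, where $\xi$ collects the
action noises. Group the rows of $S_j$ and $\xi$ by time step into blocks
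$S^{(h)}\in\R^{n\times d}$ and $\xi^{(h)}\in\R^n$, and write $P_h=P_{S^{(h)}}$.
The column space of $S_j$ lies in the orthogonal direct sum of the column spaces
of the blocks. Under the eigenvalue condition, Lemma~\ref{lem:ls} therefore
gives
\[
 n\eta\,\|\widehat\theta_j-\theta_j\|^2\le\norm{P_{S_j}\xi}^2
 \le Z:=\sum_{h=0}^{T-1}\big\|P_h\xi^{(h)}\big\|^2 .
\]
Condition on all $n$ trajectories up to and including their states at time $h$.
Then $P_h$ is a fixed projection of rank at most $d$, and
$\xi^{(h)}\sim\mathcal N(0,\sigma^2I_n)$. A standard normal $g$ satisfies
$\E e^{g^2/4}=\sqrt2$, so the conditional mean of
$\exp(\|P_h\xi^{(h)}\|^2/(4\sigma^2))$ is at most $2^{d/2}$. Iterating over $h$
gives $\E e^{Z/(4\sigma^2)}\le2^{dT/2}$. Since $n\eta\beta^2=8\sigma^2dTL$ and
$e^L\ge\sqrt2$, Markov's inequality yields
\[
 \Prob(Z>n\eta\beta^2)\le\big(\sqrt2\,e^{-2L}\big)^{dT}\le e^{-L}=\delta/4 .
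 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
The score of the policy is $\varphi(s)(a-\theta^\top\varphi(s))/\sigma^2$, and
$\norm{\Phi_h}\le M_R/(1-\gamma)$. Let $\tau$ be a trajectory of
$\pi_{\theta_1}$, with action noises $\xi_h$. From~\eqref{eq:estimator},
\begin{equation}\label{eq:lip}
 \norm{X(\tau;\theta)-X(\tau;\theta_1)}_F\le K\norm{\theta-\theta_1},\qquad
 \norm{X(\tau;\theta_1)}_F\le\frac bT\sum_{h=0}^{T-1}\frac{|\xi_h|}{\sigma},
\end{equation}
where $b=K\sigma/M_S$. By the second inequality and the convexity of $\cosh$,
\[
 \E\cosh\big(u\norm{X(\tau;\theta_1)}_F\big)\le\E\cosh(ubg)=e^{u^2b^2/2},
\]
with $g$ standard normal. Lemma~\ref{lem:conc} thus shows that, with probability
at least $1-\delta/2$,
\begin{equation}\label{eq:sampling}
 \Big\|\frac1n\sum_{i=1}^nX(\tau^1_i;\theta_1)-G\Big\|_F
 \le\frac{K\sigma}{M_S}\sqrt{\frac{8L}{n}} .
\end{equation}

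With probability at least $1-\delta$, this event and the two events of
Lemma~\ref{lem:bc} all occur. Suppose that they do, and that the eigenvalue
conditions hold. Then $\|\widehat\theta_j-\theta_j\|\le\beta$ for $j=1,2$.
Also $n\eta\le\operatorname{tr}(S_1^\top S_1)\le nTM_S^2$, so the right side
of~\eqref{eq:sampling} is at most $K\beta$. Together with the first inequality
in~\eqref{eq:lip}, this gives
\[
 \big\|\widehat G-G\big\|\le2K\beta,\qquad
 \big\|\widehat\Delta-G\wL\big\|=\big\|\widehat\Delta-\Delta_1\big\|\le2\beta .
\]
The first of these is the stated lower bound on $c$. Finally,
$\smin(\widehat G)\ge\smin(G)-\|\widehat G-G\|=c\,\smin(G)$, so
Lemma~\ref{lem:ls} gives
\[
 c\,\smin(G)\norm{\wh-\wL}\le\big\|\widehat\Delta-\widehat G\wL\big\|
 \le2\beta+2K\beta\norm{\wL}. \qedhere
\]
\end{proof}

\end{document}
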